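# Universal classification with SUNLayer despite missing harmonics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A layer of neurons on the sphere approximates every continuous function only if no Gegenbauer coefficient of its activation vanishes. We ask how many of these coefficients it needs in order to classify. For the SUNLayer model on $S^n$, $n\ge2$, infinitely many of each parity are necessary and sufficient, however sparse they are. With these, the layer reproduces any labeling up to arbitrarily small error under any data distribution. The reason is a representation theorem: up to parity, every measurable function on the sphere is the sum of a series of spherical harmonics with degrees in any prescribed infinite set. We also characterize the universal classifiers at every depth and examine common activation functions.

## 1 Introduction

The expressive power of a neural network is usually measured by the functions it can approximate. A classifier, however, only reports which of several scores is largest, and its performance does not depend on how wrong the scores are at a misclassified point. A network might therefore classify well even though it approximates poorly.

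This paper determines how large that gap is for SUNLayer, the spherical model of Jin, Mixon and Villar [1]. Each Gegenbauer coefficient of the activation gives the layer access to one degree of spherical harmonics. If the coefficient vanishes, every score is orthogonal to that degree. In their discussion, the authors of [1] propose using the model as a classifier and ask which labelings it can approximate. Our question is: *which harmonics can the layer lose and still classify everything?*

On spheres of dimension at least two, it can lose nearly all of them. It is a universal classifier exactly when neither the even part nor the odd part of its activation is a polynomial. For example, the degrees $2^{2^j}$ and $2^{2^j}+1$ suffice. This is false on the circle. The difference is that in higher dimensions a harmonic can concentrate near a great circle, and such concentrated harmonics can be arranged as in the construction of a Kakeya set.

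The criterion is easy to check. Among the activations compared in [1], only ELU satisfies it.

### 1.1 Related works

With free weights and biases, every continuous nonpolynomial activation is a universal approximator [2]. With unit weights and no free bias, every Gegenbauer coefficient must be nonzero [3]. The same condition characterizes universal isotropic kernels [4, 5], and it has been extended to compact symmetric spaces [6]. Universal approximation is the usual sufficient condition for approaching the Bayes risk. See [7] for general conditions on function classes.

The closest result to ours is due to Chen, Menegatto and Sun [8]. For $n\ge2$, a continuous isotropic positive definite kernel on $S^n$ is strictly positive definite if and only if infinitely many even and infinitely many odd coefficients are positive. This settles our question for finitely supported distributions. Interpolation gives no control between the data points, and we are not aware of an earlier characterization for general distributions, or even for the uniform one.

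In harmonic analysis, Menshov showed that every measurable function on the circle is the almost everywhere sum of a trigonometric series. Kozma and Olevskiĭ [9] constructed nearly geometric sets of frequencies that still suffice. Geometric growth is impossible there, and there are also arithmetic obstructions. Shapiro [10] and Aleksandrov [11] studied sets of characters that span $L^p$ for $p<1$. Lacunary sums on higher spheres are known to behave differently in norm inequalities [12]. We show that for representation on these spheres, parity is the only obstruction.

Our proof uses three existing ideas:

- Efficient covering by lines goes back to Davies [13], Falconer [14] and, for arbitrary measures, Csörnyei [15]. We need control of multiplicities, which we obtain from a digit construction of the type used by Sawyer [16] and Keich [17].
- Jakobson and Zelditch [18] used superpositions of concentrated harmonics to construct weak limits of squared eigenfunctions.
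- Shrinking a residual repeatedly by an oscillating factor is a device of Aleksandrov [19] and of [9, Lemma 3.5].

### 1.2 Main contributions

We prove that any infinite set of degrees of one parity represents all functions of that parity, with respect to any finite measure. The representation holds in $L^p$ for $p<1$ and almost everywhere. After changing the function on a small set, it also holds in $L^q$ for $1\le q<2$ (Theorem 1).

We deduce the characterization of universal classifiers with one layer (Theorem 2) and with any number of layers (Theorem 3). For $m$ classes and error $\epsilon$, each score needs only $O(\log(m/\epsilon))$ different degrees, with an absolute constant.

Section 5 shows that the conditions $n\ge2$ and $p<1$ are sharp. It also shows that missing harmonics can defeat all convex losses and destroy robustness.

## 2 The SUNLayer model

Let $\sigma$ be the uniform probability measure on $S^n\subset\mathbb R^{n+1}$. We assume $n\ge2$ unless stated otherwise. For a continuous activation $\theta:[-1,1]\to\mathbb R$, the layer of [1] is
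$$L_\theta:S^n\to L^2(\sigma),\qquad L_\theta(x)(w)=\theta(x\cdot w).$$

The norm of $L_\theta(x)$ does not depend on $x$. When $\theta$ is a polynomial, the image spans a finite dimensional space. After rescaling, the layer then maps into another sphere, and a further layer can be applied.

A *network of depth $\ell$* is a map $L=L_{\theta_\ell}\circ\Phi$. Here $\Phi:S^n\to S^{n'}$ is a composition of rescaled hidden layers with nonconstant polynomial activations $\theta_1,\dots,\theta_{\ell-1}$, and $\theta_\ell$ is continuous.

### 2.1 Classification

A *score* of $L$ is a function $s(x)=\langle L(x),y\rangle$, where $y\in L^2$. Scores are continuous and form a vector space. Following [1], we classify with scores $s_1,\dots,s_m$ by choosing the largest. Their *error* for a labeling $c:S^n\to\{1,\dots,m\}$ and a probability measure $\mu$ is
$$\mu\{x:\ s_{c(x)}(x)\le s_i(x)\text{ for some }i\ne c(x)\}.$$

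**Definition 1.** A network is a *universal classifier for $\mu$* if, for every $m\ge2$ and every labeling, the error can be made arbitrarily small. It is a *universal classifier* if this holds for every probability measure $\mu$ on $S^n$.

All measures and functions are Borel, and functions are real valued. Taking $c$ to be a Bayes rule shows that a universal classifier also approaches the Bayes risk when labels are noisy.

## 3 Preliminaries: spherical harmonics

Let $\mathcal H_k$ be the space of restrictions to $S^n$ of homogeneous harmonic polynomials of degree $k$. The following facts are classical [20, 21].

**Proposition 1.** *Statements 1–3 hold for $n\ge1$, and statements 4–5 hold for $n\ge2$.*

1. *$L^2(\sigma)=\bigoplus_{k\ge0}\mathcal H_k$. Elements of $\mathcal H_k$ have the parity of $k$, and $\dim\mathcal H_k\ge n+1$ for $k\ge1$.*
2. *Every orthonormal basis $\{Y_i\}$ of $\mathcal H_k$ satisfies $\sum_iY_i(x)Y_i(x')=\varphi_{n,k}(x\cdot x')$, where $\varphi_{n,k}$ is a multiple of the Gegenbauer polynomial of degree $k$.*
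3. *If $\theta$ has Gegenbauer expansion $\sum_ka_k\varphi_{n,k}$, then $\langle L_\theta(x),Y\rangle=a_kY(x)$ for $Y\in\mathcal H_k$. Moreover $\langle L_\theta(x),L_\theta(x')\rangle=g_\theta(x\cdot x')$, where $g_\theta=\sum_ka_k^2\varphi_{n,k}$.*
4. *For $k\ge1$ and $|t|<1$ we have $|\varphi_{n,k}(t)|<\varphi_{n,k}(1)$. If $\cos\rho_k$ is the largest zero of $\varphi_{n,k}$, with $0<\rho_k<\pi$, then $\rho_k\to0$.*
5. *The average of $Y\in\mathcal H_k$ over the points at geodesic distance $\rho$ from $x$ is $Y(x)\varphi_{n,k}(\cos\rho)/\varphi_{n,k}(1)$.*

For a set $\Lambda$ of degrees, let $V_\Lambda$ be the linear span of the spaces $\mathcal H_k$ with $k\in\Lambda$. Put $\Lambda(\theta)=\{k:a_k\ne0\}$. Statements 1 and 3 and the Cauchy–Schwarz inequality give
$$V_{\Lambda(\theta)}\ \subset\ \{\text{scores of }L_\theta\}\ \subset\ \text{uniform closure of }V_{\Lambda(\theta)}.\tag{1}$$
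The even part of $\theta$ is a polynomial exactly when $\Lambda(\theta)$ has finitely many even elements. The same holds with "odd" in place of "even".

**Definition 2.** Let $\Sigma_k$ be the set of finite sums of squares of elements of $\mathcal H_k$.

In an orthonormal basis, these are the functions $\sum A_{ij}Y_iY_j$ with $A$ positive semidefinite. Such a function has integral $\operatorname{tr}A$, so bounded subsets of $\Sigma_k$ come from bounded sets of matrices. Hence $\Sigma_k$ is a closed convex cone in a finite dimensional space.

For every unit vector $u$,
$$x\mapsto\big(1-(u\cdot x)^2\big)^k\quad\text{belongs to }\Sigma_k.\tag{2}$$
To see this, take an orthonormal basis of the harmonics of degree $k$ on the unit sphere of $u^\perp$. This basis is nonempty because $n\ge2$. Extend its elements homogeneously to $u^\perp$, and then to harmonic polynomials on $\mathbb R^{n+1}$ that are constant along $u$. By statement 2 and homogeneity, their sum of squares is a positive multiple of $\|x-(u\cdot x)u\|^{2k}$.

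For $0<p<1$, we give $L^p(\mu)$ the metric $\int|f-g|^p\,d\mu$.

## 4 Analysis

The plan is to approximate a function $h$ by a random harmonic whose standard deviation is close to a small multiple of $|h|$. Since $|t|^p$ is strictly concave away from zero, subtracting this harmonic decreases $\int|h|^p$ on average. The difficulty is to prescribe the standard deviation while using only one degree.

### 4.1 Harmonics with prescribed amplitude

A *slab* in $\mathbb R^n$ is a set $\{z:\alpha<a\cdot z\le\beta\}$. We allow $a=0$.

**Lemma 1.** *Let $\nu$ be a finite measure on $\mathbb R^n$ and let $0<r<1$. Every nonnegative function in $L^r(\nu)$ is a limit of finite linear combinations of indicators of slabs with nonnegative coefficients.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *Let $\mu$ be a finite measure on $S^n$, let $0<r<1$, and let $v\in L^r(\mu)$ be even and nonnegative. There are $v_k\in\Sigma_k$ with $v_k\to v$ in $L^r(\mu)$ as $k\to\infty$.*

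*Proof.* Since $r<1$, the integral $\int|e\cdot x|^{-r}d\sigma(e)$ is finite, and it does not depend on $x$. By Fubini's theorem we may fix $e\in S^n$ with
$$\int|e\cdot x|^{-r}d\mu(x)<\infty.\tag{3}$$
In particular $\mu(e^\perp)=0$.

The map $z(x)=x/(e\cdot x)-e$ identifies the antipodal pairs outside $e^\perp$ with the points of $e^\perp\cong\mathbb R^n$. Let $\nu$ be the image under $z$ of the finite measure $|e\cdot x|^{-r}d\mu(x)$. Then
$$(Th)(x)=\frac{h(z(x))}{|e\cdot x|}$$
is an isometry from $L^r(\nu)$ onto the even functions in $L^r(\mu)$.

Let $\mathcal C$ be the set of nonnegative $h\in L^r(\nu)$ for which the distance from $Th$ to $\Sigma_k$ tends to zero. This is a closed convex cone. We must show that it contains every nonnegative $h$.

Let $a\in e^\perp$ be a unit vector, and let $\psi\ge0$ be a continuous function on $\mathbb R$ supported in $[-B,B]$. Put $u_t=(a-te)/\sqrt{1+t^2}$. By (2) and the closedness of $\Sigma_k$, the function
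$$F_k(x)=\sqrt{\frac k\pi}\int\frac{\psi(t)}{\sqrt{1+t^2}}\big(1-(u_t\cdot x)^2\big)^k\,dt$$
belongs to $\Sigma_k$. For $x\notin e^\perp$ and $z=z(x)$,
$$(u_t\cdot x)^2=\frac{(e\cdot x)^2(a\cdot z-t)^2}{1+t^2}.$$
Substituting $t=a\cdot z+w/(|e\cdot x|\sqrt k)$ gives
$$F_k(x)=\frac1{\sqrt\pi\,|e\cdot x|}\int\frac{\psi(t)}{\sqrt{1+t^2}}\Big(1-\frac{w^2}{k(1+t^2)}\Big)^k dw.$$

The integrand lies between $0$ and $\|\psi\|_\infty\exp(-w^2/(1+B^2))$. By dominated convergence, $F_k(x)\to\psi(a\cdot z)/|e\cdot x|$. The same bound gives $F_k(x)\le C/|e\cdot x|$ with $C$ independent of $k$ and $x$. By (3), the convergence also holds in $L^r(\mu)$.

Thus $z\mapsto\psi(a\cdot z)$ belongs to $\mathcal C$. The indicator of any slab is a bounded pointwise limit of such functions, so it belongs to $\mathcal C$ as well. Lemma 1 finishes the proof. ∎

**Lemma 3.** *For each $0<p<1$ there is $\gamma\in(0,1)$, depending only on $p$, with the following property. Let $\mu$ be a finite measure on $S^n$, let $p\le q<2$, and let $h\in L^q(\mu)$ be even or odd. For every sufficiently large $k$, there is $Y\in\mathcal H_k$ with*
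$$\int|h-Y|^p d\mu\le\gamma\int|h|^pd\mu,\qquad\int|Y|^qd\mu\le\frac1{1-\gamma}\int|h|^qd\mu.$$

*Proof.* If $h=0$ almost everywhere, take $Y=0$. Assume otherwise, and let $G$ be a standard Gaussian. The expansion
$$|1-u|^p=1-pu-\tfrac12p(1-p)u^2+O(|u|^3)$$
holds on all of $\mathbb R$. We can therefore fix $t\in(0,1]$, depending only on $p$, with $\gamma_0:=\mathbb E|1-tG|^p<1$.

By Lemma 2 there are $v_k\in\Sigma_k$ converging to $t^2h^2$ in $L^{q/2}(\mu)$. Since $|\sqrt a-\sqrt b|\le|a-b|^{1/2}$, we have $\sqrt{v_k}\to t|h|$ in $L^q(\mu)$, and hence in $L^p(\mu)$.

Write $v_k=\sum_iP_i^2$ with $P_i\in\mathcal H_k$. Let $Y=\sum_iG_iP_i$, where the $G_i$ are independent standard Gaussians. For each $x$, the variable $Y(x)$ has the law of $\sqrt{v_k(x)}\,G$. By symmetry of $G$ and subadditivity of $|\cdot|^p$,
$$\mathbb E|h(x)-Y(x)|^p\le\gamma_0|h(x)|^p+\Big|\sqrt{v_k(x)}-t|h(x)|\Big|^p\,\mathbb E|G|^p.$$
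Also $\mathbb E|Y(x)|^q\le v_k(x)^{q/2}$.

Put $\beta=(1-\gamma_0)/3$. Integrating the two bounds shows that, for all large $k$,
$$\mathbb E\left[\frac{\int|h-Y|^pd\mu}{\int|h|^pd\mu}+\beta\,\frac{\int|Y|^qd\mu}{\int|h|^qd\mu}\right]\le\gamma_0+2\beta=1-\beta.$$
Some realization of $Y$ makes the bracket at most $1-\beta$. It satisfies both conclusions with $\gamma=1-\beta$. ∎

### 4.2 Representation with missing degrees

**Theorem 1.** *Let $n\ge2$ and let $\mu$ be a finite measure on $S^n$. Let $\Lambda$ be any infinite set of degrees of one parity, and let $h$ be a function of that parity. In each statement below, there are degrees $k_1<k_2<\cdots$ in $\Lambda$ and harmonics $Y_j\in\mathcal H_{k_j}$ with the stated property.*

**(a)** *If $0<p<1$ and $h\in L^p(\mu)$, then for all $J$,*
$$\int\Big|h-\sum_{j\le J}Y_j\Big|^pd\mu\le\gamma^J\int|h|^pd\mu,$$
*where $\gamma<1$ depends only on $p$.*

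**(b)** *With no integrability assumption, $\sum_jY_j(x)$ converges absolutely to $h(x)$ for $\mu$-almost every $x$.*

**(c)** *Given $1\le q<2$ and $\epsilon>0$, we have $\sum_j\|Y_j\|_{L^q(\mu)}<\infty$, and $\sum_jY_j=h$ outside a set of measure less than $\epsilon$.*

*Proof of (a).* Put $h_0=h$. Given $h_j$, apply Lemma 3 to it with $q=p$, choosing a degree in $\Lambda$ larger than those already used. Call the resulting harmonic $Y_{j+1}$ and put $h_{j+1}=h_j-Y_{j+1}$. This residual has the same parity as $h$, so the process continues. Each step reduces the integral by at least the factor $\gamma$.

*Proof of (b).* Apply (a) with $p=1/2$ and the measure $d\mu/(1+|h|)$. The residuals satisfy $\sum_j|h_j(x)|^{1/2}<\infty$ almost everywhere, and hence $\sum_j|h_j(x)|<\infty$ almost everywhere. The claim follows because $Y_j=h_{j-1}-h_j$.

*Proof of (c).* After setting $h$ to zero on a symmetric set of measure less than $\epsilon/2$, we may assume that it is bounded. Let $p=1/2$, $I=\int|h|^pd\mu$, and $A>\sup|h|$. Start with $h_0=h$ and $E_0=S^n$.

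Given $h_j$ and a symmetric set $E_j$ on which $|h_j|\le A$, apply Lemma 3 to $h_j\mathbf 1_{E_j}$. This gives $Y_{j+1}$, with degree in $\Lambda$ larger than the previous ones. Put
$$h_{j+1}=h_j-Y_{j+1},\qquad E_{j+1}=E_j\cap\{|h_{j+1}|\le A\}.$$
By induction, $\int_{E_j}|h_{j+1}|^pd\mu\le\gamma\int_{E_j}|h_j|^pd\mu\le\gamma^{j+1}I$. Consequently
$$\int|Y_{j+1}|^qd\mu\le\frac{A^{q-p}\gamma^jI}{1-\gamma},\qquad\mu(E_j\setminus E_{j+1})\le A^{-p}\gamma^{j+1}I.$$
The first bound makes the norms summable. On $E=\bigcap_jE_j$ we have $h_j\to0$ almost everywhere. The second bound gives $\mu(S^n\setminus E)<\epsilon/2$ when $A$ is large enough. ∎

For example, apply (c) with $\mu=\sigma$ to a nonzero harmonic of degree $k_0\in\Lambda$, using only the other degrees of $\Lambda$. The difference between the harmonic and the series is a nonzero integrable function that vanishes outside a set of measure $\epsilon$. Its expansion uses only degrees in $\Lambda$.

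### 4.3 Classification

We first record the obstruction.

**Lemma 4.** *Suppose that the even parts of all scores of a network are polynomials of degree at most $K$, or that the odd parts are. Then some labeling with two classes has error at least $1/8$ under $\sigma$ for every choice of scores.*

*Proof.* Choose $k>4K$ of the parity in question. Let $\phi$ be the polar angle of $(x_1,x_2)$, and label $x$ by $c(x)=\operatorname{sign}\cos k\phi$. Then $c(-x)=(-1)^kc(x)$ almost everywhere.

If $s$ is the difference of the two scores, the classifier is correct at $x$ exactly when $c(x)s(x)>0$. If it is correct at both $x$ and $-x$, then $c(x)P(x)>0$, where $P(x)=s(x)+(-1)^ks(-x)$.

Fix $x_3,\dots,x_{n+1}$. On the resulting circle, $P$ is a trigonometric polynomial of degree at most $K$. Either it vanishes identically or it has at most $2K$ zeros. In the second case, cut the circle into $k$ periods of $\cos k\phi$. At least half of them have no zero of $P$ in their interior, and $cP\le0$ on half of each such period.

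In both cases $cP\le0$ on at least a quarter of the circle. Therefore $\sigma\{cP\le0\}\ge1/4$, and the error is at least $1/8$. ∎

We can now answer the question of the introduction.

**Theorem 2.** *For $n\ge2$ and a continuous activation $\theta$, the following are equivalent.*

**(a)** *Neither the even part nor the odd part of $\theta$ is a polynomial on $[-1,1]$.*

**(b)** *The scores of $L_\theta$ are dense in $L^p(\mu)$ for every probability measure $\mu$ and every $0<p<1$.*

**(c)** *$L_\theta$ is a universal classifier.*

**(d)** *$L_\theta$ is a universal classifier for $\sigma$.*

*When these hold, error less than $\epsilon\in(0,1)$ with $m$ classes is attained by scores that are each a sum of at most $C\log(m/\epsilon)$ spherical harmonics. The constant $C$ is absolute.*

*Proof.* Assume (a), so that $\Lambda(\theta)$ has infinitely many elements of each parity. Apply Theorem 1(a) separately to the even and odd parts of a bounded function. By (1), the approximants are scores. Bounded functions are dense in $L^p(\mu)$, which proves (b).

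Given a labeling, let $h_i$ be the indicator of class $i$. The classifier is correct wherever $|s_i-h_i|<1/2$ for all $i$. By Markov's inequality,
$$\text{error}\le\sqrt2\sum_{i=1}^m\int|s_i-h_i|^{1/2}d\mu.\tag{4}$$
Thus (b) implies (c), which implies (d).

If one part of $\theta$ is a polynomial of degree $K$, then the corresponding part of every score is a polynomial of degree at most $K$. By Lemma 4, (d) implies (a).

Finally, the even and odd parts of $h_i$ are bounded by $1$. Use $J$ terms of Theorem 1(a), with $p=1/2$, for each of them. The right side of (4) is then at most $2\sqrt2\,m\gamma^J$, which gives the last assertion. ∎

Each approximating score has a polynomial $y$, so it is a uniform limit of Riemann sums $\sum_j\beta_j\theta(w_j\cdot x)$. Under (a), conclusions (b) and (c) therefore also hold for ordinary finite layers with unit weights and unrestricted width.

By [8], condition (a) is equivalent to strict positive definiteness of the kernel $g_\theta(x\cdot x')$. So a layer that interpolates on every finite set also classifies under every distribution.

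### 4.4 Several layers

Hidden layers typically send the data to a measure that is singular on the next sphere. Theorem 1 allows such measures, so it handles every depth.

**Theorem 3.** *Consider a network of depth $\ell$ on $S^n$, $n\ge2$.*

**(a)** *If all hidden activations are odd, the network is a universal classifier if and only if neither the even nor the odd part of $\theta_\ell$ is a polynomial.*

**(b)** *If the first hidden activation that is not odd is even, the network is not a universal classifier.*

**(c)** *If that activation is neither even nor odd, the network is a universal classifier if and only if $\theta_\ell$ is not a polynomial.*

*Proof.* Consider a hidden layer with activation $\theta$. By Proposition 1(3), it is a polynomial map whose image spans $V_{\Lambda(\theta)}$. Since $\theta$ is nonconstant, its target sphere again has dimension at least two.

The layer transforms an inner product $t$ into $g_\theta(t)/g_\theta(1)$. By Proposition 1(4), it sends linearly independent pairs to linearly independent pairs. Moreover,
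$$g_\theta(-1)=\sum_k(-1)^ka_k^2\varphi_{n,k}(1).$$
So an antipodal pair stays antipodal if $\theta$ is odd, collapses to a point if $\theta$ is even, and becomes linearly independent otherwise.

In case (a), $\Phi$ is odd and injective. Transport the measure and the labeling to its compact image, and extend the labeling by a constant. Theorem 2 gives sufficiency. Composition with $\Phi$ respects even and odd parts, so Lemma 4 gives necessity.

In case (b), $\Phi$ is even. The odd parts of all scores vanish, and Lemma 4 applies.

In case (c), $\Phi$ sends any two distinct points to linearly independent points. Hence it is injective and $\Phi(S^n)\cap-\Phi(S^n)=\varnothing$. Each transported class indicator therefore has both an even and an odd bounded extension to $S^{n'}$. If $\theta_\ell$ is not a polynomial, then $\Lambda(\theta_\ell)$ has infinitely many elements of some parity. Theorem 1(a) for that parity, together with (4), gives sufficiency. If $\theta_\ell$ is a polynomial, all scores are polynomials of bounded degree, and Lemma 4 applies. ∎

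## 5 Examples

### 5.1 Common activation functions

The table applies Theorem 2. The formulas are for $0\le t\le1$, and the verdicts hold in every dimension $n\ge2$.

| Activation | Even part | Odd part | Universal with one layer |
|---|---|---|---|
| identity | $0$ | $t$ | no |
| ReLU or leaky ReLU, slope $0\le\alpha<1$ | $(1-\alpha)t/2$ | $(1+\alpha)t/2$ | no |
| softplus | $\log(2\cosh(t/2))$ | $t/2$ | no |
| swish | $(t/2)\tanh(t/2)$ | $t/2$ | no |
| sigmoid | $1/2$ | $\tanh(t/2)/2$ | no |
| tanh | $0$ | $\tanh t$ | no |
| ELU | $(t+e^{-t}-1)/2$ | $(t-e^{-t}+1)/2$ | yes |
| $(t-b)_+$, $0<b<1$ | $(t-b)_+/2$ | $(t-b)_+/2$ | yes |

By Theorem 3(c), every activation in the table except the identity becomes universal after one hidden layer with activation $t+t^2$.

### 5.2 Sharpness and the cost of missing harmonics

**Proposition 2.** *The following statements concern a single layer.*

**(a)** *If some $a_k$ vanishes, there are a probability measure $\mu$ and a labeling $c:S^n\to\{\pm1\}$ such that the zero score minimizes $\int\Psi(cs)\,d\mu$ for every convex $\Psi:\mathbb R\to\mathbb R$. In particular, Theorem 2(b) does not extend to $p=1$.*

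**(b)** *For every $n\ge2$ and $\rho>0$, there is a universal classifier $L_\theta$ such that no choice of scores makes one class win throughout any closed cap of radius $\rho$.*

**(c)** *On $S^1$, there is an activation satisfying Theorem 2(a) for which a constant labeling, with two classes available, always has error at least $1/12$ under $\sigma$.*

*Proof.* (a) Take a nonzero $Y\in\mathcal H_k$. Let $d\mu$ be proportional to $|Y|\,d\sigma$ and let $c=\operatorname{sign}Y$. By (1), every score satisfies $\int cs\,d\mu=0$. Jensen's inequality gives $\int\Psi(cs)\,d\mu\ge\Psi(0)$. Taking $\Psi(u)=|1-u|$ gives $\|c-s\|_{L^1(\mu)}\ge1$.

(b) Choose a set $\Lambda$ of positive degrees, with infinitely many of each parity, such that $\sum_{k\in\Lambda}\rho_k\le\rho$. By Theorem 2, the activation
$$\theta=\sum_{k\in\Lambda}2^{-k}\varphi_{n,k}/\varphi_{n,k}(1)$$
gives a universal classifier.

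Let $f\in V_\Lambda$ and start a walk at any point $x$. For each degree $k$ occurring in $f$, take one step of length $\rho_k$ in a uniformly random direction. By Proposition 1(5), the expected value of $f$ at the endpoint is zero. So the minimum of $f$ on the cap of radius $\rho$ about $x$ is at most zero. This passes to uniform limits. By (1), it holds for the difference of any two scores.

(c) Take positive degrees $k_j$ of alternating parity with $k_{j+1}\ge4k_j$, and define $\theta(\cos\phi)=\sum_j2^{-j}\cos k_j\phi$. A signed sum of four of these degrees vanishes only if its terms cancel in pairs. Expanding the fourth power shows that every $s\in V_{\Lambda(\theta)}$ satisfies
$$\int s\,d\sigma=0,\qquad\|s\|_4^4\le3\|s\|_2^4.$$
By (1), every score satisfies the same relations. The Hölder and Cauchy–Schwarz inequalities give
$$\|s\|_2/\sqrt3\le\|s\|_1=2\int\max(-s,0)\,d\sigma\le2\|s\|_2\,\sigma\{s<0\}^{1/2}.$$
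Thus $\sigma\{s\le0\}\ge1/12$ for every score $s$, including $s=0$. ∎

## 6 Discussion and open problems

Approximation needs every Gegenbauer coefficient, while classification needs only infinitely many of each parity. By Proposition 2, the resulting classifiers need not be found by convex training. They can also be arbitrarily accurate while every point has a misclassified perturbation nearby.

Our proof bounds the number of degrees used, but it gives no useful bound on their size or on the norm of $y$. It would be interesting to find the optimal rates for a simple labeling, such as a spherical cap.

We do not know whether Theorem 1(c) holds for $q=2$. Our restriction comes from the exponent $r=q/2<1$ in Lemma 2.

Finally, one can require perfect classification of any two disjoint compact sets. Having all coefficients nonzero suffices, and Proposition 2(b) shows that the condition of Theorem 2 does not. Which sets of degrees have this intermediate property?

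## Appendix A. Proof of Lemma 1

We first build a random family of slabs that is likely to cover any given point near the origin and unlikely to cover any given point outside $Q=[-1,1]^n$.

**Lemma 5.** *For each integer $N\ge2$ there is a random finite sum $M_N$ of indicators of slabs such that, for every $z\in\mathbb R^n$ and $R=\|z\|_\infty$:*

1. *$\mathbb EM_N(z)\le1$.*
2. *If $R\ge1$, then $\mathbb P(M_N(z)\ne0)\le(2R+1)/N$.*
3. *If $R\le1/(16n)$, then $\mathbb P(M_N(z)\ne0)\ge1/2$.*

*Proof.* Let $J=4nN$. Let $b_1,\dots,b_{J+1}$ be a walk that goes from the origin straight to each of the $2n$ signed coordinate vectors and back, in steps of length $1/N$. The affine functions $\lambda_j(z)=1-b_j\cdot z$ satisfy
$$\lambda_1=\lambda_{J+1}=1,\qquad|\lambda_j-1|\le R,\qquad|\lambda_{j+1}-\lambda_j|\le R/N.$$

Let $\tau$ be uniform on $[0,1)$ and define
$$M_N(z)=\#\Big\{d\in\{0,\dots,N-1\}^J:\ \tau-N^{-J}<\sum_{j=1}^J\lambda_j(z)d_jN^{-j}\le\tau\Big\}.$$
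Each $d$ contributes the indicator of a slab.

Fix $z$. Let $D_1,\dots,D_J$ be uniform on $\{0,\dots,N-1\}$ and let $U$ be uniform on $[0,1)$, all independent. For $0\le i\le J$, put
$$S_i=\sum_{j\le i}\lambda_jD_jN^{-j}+\lambda_{i+1}N^{-i}U.$$
Viewed as a function of $\tau\in\mathbb R$, the number $M_N(z)$ is the probability density of $S_J$. This proves statement 1.

Suppose $R\ge1$. Some $\lambda_j$ equals $1-R\le0$, so there is an index $j\le J$ with $|\lambda_j|\le R/N$. For each of the $N^{j-1}$ values of $(D_1,\dots,D_{j-1})$, the possible values of $S_J$ lie in an interval of length at most
$$|\lambda_j|N^{1-j}+(1+R)\Big(\sum_{j<i\le J}(N-1)N^{-i}+N^{-J}\Big)\le(2R+1)N^{-j}.$$
So the density vanishes outside a set of length $(2R+1)/N$. This proves statement 2.

Suppose $R\le1/(16n)$. Then every $\lambda_j$ is at least $1/2$. Since $(D_i+U)/N$ is uniform on $[0,1)$, the variable $S_{i-1}$ has the same law as
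$$\sum_{j\le i}\lambda_jD_jN^{-j}+\lambda_iN^{-i}U.$$
The total variation distance between the laws of $S_{i-1}$ and $S_i$ is therefore at most that between the laws of $\lambda_iU$ and $\lambda_{i+1}U$. The latter equals
$$\frac{|\lambda_i-\lambda_{i+1}|}{\max(\lambda_i,\lambda_{i+1})}\le\frac{2R}N.$$
Summing over $i$, the distance between the laws of $S_0=U$ and $S_J$ is at most $8nR\le1/2$. The set where the density of $S_J$ is nonzero has probability one for $S_J$. It thus has probability at least $1/2$ for $U$, which proves statement 3. ∎

*Proof of Lemma 1.* It suffices to approximate a continuous, compactly supported $h\ge0$. We do so by averaging translated and scaled copies of $M_N$.

Let $Z$ be uniform on $Q$ and independent of $M_N$. The integer valued variables $M_N(Z)$ have mean at most $1$, and they are nonzero with probability at least $\frac12(16n)^{-n}$. Along a subsequence, they converge in law to a variable with mean $\kappa\in(0,1]$. All limits in $N$ below are along this subsequence.

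Fix $\rho>0$ and let
$$\omega=\sup\{|h(z)-h(z')|:\|z-z'\|_\infty\le\rho\}.$$
Choose a cube $B\supset\operatorname{supp}h+2\rho Q$, and let $X$ be uniform on $B$, independent of $M_N$. Put
$$A=\frac{\operatorname{vol}B}{\kappa(2\rho)^n},\qquad\xi_N(z)=A\,h(X)\,M_N\Big(\frac{z-X}\rho\Big).$$
Let $f_{K,N}$ be the average of $K$ independent copies of $\xi_N$. Every realization of $f_{K,N}$ is a nonnegative combination of indicators of slabs. We claim that for each $z$,
$$\lim_{K\to\infty}\limsup_{N\to\infty}\mathbb P\big(|f_{K,N}(z)-h(z)|>\omega+\rho\big)=0.\tag{5}$$

By Lemma 5(2), the probability that $X\notin z+\rho Q$ and $\xi_N(z)\ne0$ tends to zero as $N\to\infty$.

If $z+\rho Q\not\subset B$, then $h$ vanishes on $z+\rho Q$. For fixed $K$, we then have $f_{K,N}(z)=0=h(z)$ with probability tending to one, and (5) follows.

If $z+\rho Q\subset B$, the variables
$$\zeta_N=A\,\mathbf 1_{\{X\in z+\rho Q\}}\,M_N\Big(\frac{z-X}\rho\Big)$$
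converge in law to a variable $\zeta$ of mean $1$. With probability tending to one, $|\xi_N(z)-h(z)\zeta_N|\le\omega\zeta_N$. Let $\bar\zeta_{K,N}$ be the average of the corresponding $K$ copies of $\zeta_N$. For fixed $K$, with probability tending to one,
$$|f_{K,N}(z)-h(z)|\le\omega+(\omega+\|h\|_\infty)\,|\bar\zeta_{K,N}-1|.$$
As $N\to\infty$, $\bar\zeta_{K,N}$ converges in law to the average of $K$ independent copies of $\zeta$. The law of large numbers now gives (5).

By Lemma 5(1), $\mathbb E|f_{K,N}(z)-h(z)|\le C:=(A+1)\|h\|_\infty$ for all $z$, $K$ and $N$. Hölder's inequality gives
$$\mathbb E|f_{K,N}(z)-h(z)|^r\le(\omega+\rho)^r+C^r\,\mathbb P\big(|f_{K,N}(z)-h(z)|>\omega+\rho\big)^{1-r}.$$
The right side is bounded and $\nu$ is finite. Integrate in $z$ and apply the reverse Fatou lemma, first in $N$ and then in $K$. By (5),
$$\limsup_{K\to\infty}\limsup_{N\to\infty}\ \mathbb E\int|f_{K,N}-h|^r\,d\nu\le(\omega+\rho)^r\,\nu(\mathbb R^n).$$
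This bound tends to zero with $\rho$. Suitable realizations of $f_{K,N}$ therefore approximate $h$ arbitrarily well. ∎
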